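\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\spy}{\mathit{spy}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\live}{\mathit{live}}
\newcommand{\alarm}{\mathit{alarm}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Global Premises via Local Consequence:\\ A Second-Order Lower Bound}
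\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With respect to a class of frames, a modal formula may follow globally from a premise $\gamma$ without following locally from $\gamma,\Box\gamma,\Box\Box\gamma,\ldots$ Call $\gamma$ localizable if this happens for no class of frames. Wen showed that modal-free premises are localizable. We determine how far this result can be extended. We first characterize the localizable premises by an extension property of valuations. Then we prove that recognizing them is many-one equivalent to validity in full second-order logic. The lower bound holds for premises of modal depth one, and also for premises in one variable, even if only reflexive frames with $R^{3}\subseteq R^{2}$ are admitted. Among the fifteen frame classes of the modal cube, the problem has this complexity for $\mathsf{K}$, $\mathsf{KD}$ and $\mathsf{KT}$, and it is decidable for the other twelve. As applications, we obtain a premise that is localizable iff the continuum hypothesis holds, and we find the exact complexity of deciding whether a formula can be made globally true on every frame.
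\end{abstract}

\section{Introduction}

Fix a class of frames $\sF$. A formula $\varphi$ is a local consequence of $\Gamma$, written $\Gamma\vDash_{\sF}\varphi$, if in models based on $\sF$ every point that satisfies $\Gamma$ satisfies $\varphi$. It is a global consequence, written $\Gamma\vDash_{\sF}^{g}\varphi$, if every model based on $\sF$ that satisfies $\Gamma$ everywhere satisfies $\varphi$ everywhere. The usual way to reduce the second notion to the first is the equivalence
\begin{equation}\label{eq:red}
\Gamma\vDash_{\sF}^{g}\varphi\quad\text{iff}\quad\Box^{\omega}\Gamma\vDash_{\sF}\varphi,
\end{equation}
where $\Box^{\omega}\Gamma=\{\Box^{n}\gamma\mid n\geq0,\ \gamma\in\Gamma\}$. Wen \cite[Fact 9]{Wen} pointed out that \eqref{eq:red} can fail, and gave two ways to secure it. One may require $\sF$ to be closed under point generated subframes \cite[Theorem 8]{Wen}. Or one may leave $\sF$ and $\varphi$ arbitrary and require the premises to be modal-free \cite[Proposition 18]{Wen}. The second result also holds for some modal premises, such as $p\to\Box p$, so one would like to know the largest fragment for which it holds. We show that membership in this fragment is exactly as hard as second-order validity. This is so as soon as we allow modal depth one, and also as soon as we allow one variable. Over transitive frames the problem is decidable, but the lower bound returns when transitivity is weakened to $R^{3}\subseteq R^{2}$.

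Three lines of earlier work are close to ours. Thomason \cite{Thomason} reduced second-order logic to frame consequence. There one asks whether a formula can be refuted at some point of a frame, whereas we must find one valuation that works at all points of an arbitrary frame. Ghilardi \cite{Ghilardi} characterized the projective formulas of transitive logics with the finite model property by an extension property of finite models, and Lukashov \cite{Lukashov} did the same for the logics $\mathbf{K}+\Box^{n}\bot$. These properties are decidable for $\mathbf{K4}$, $\mathbf{S4}$ and $\mathbf{K}+\Box^{n}\bot$. The closest work is Pawlowski's recent proof that unifiability in $\mathbf{K}$ is undecidable \cite{Pawlowski}. His reduction from the word problem also shows that it is undecidable whether a formula in one variable can be made globally true on every frame. Theorem~\ref{thm:solvable} below raises this lower bound from the recursively enumerable sets to second-order validity, which is optimal. Our construction shares a device with his, as explained in Section~\ref{sec:spies}. Our main theorem also applies to reflexive frames, where both of these problems are decided by trying $\top$ and $\bot$ for the variables.

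We work in ZFC and follow the notation of \cite{Wen}. Thus $\mathcal{L}_{\Box}$ is the basic modal language, $\Box_{r}\varphi$ is $\varphi\land\Box\varphi$, and $E$ is the dual of the universal modality. The subframe of $\fF=(W,R)$ generated by $w$ is $\fF_{w}$. We say that $x$ \emph{sees} $y$ if $Rxy$. A \emph{$\gamma$-valuation} on $\fF$ is a valuation that makes $\gamma$ true at all points of $\fF$. Sans serif names such as $\mathsf{K}$, $\mathsf{KD}$, $\mathsf{KT}$ denote the usual classes of frames (all, serial, reflexive), and bold names denote their logics. The \emph{modal cube} consists of the fifteen classes defined by combinations of seriality, reflexivity, symmetry, transitivity and Euclideanness. We write $\mathsf{T}_{2}$ for the class of reflexive frames with $R^{3}\subseteq R^{2}$. Second-order logic always has the full semantics. A set is \emph{SO-hard} if second-order validity many-one reduces to it, and \emph{SO-complete} if there is also a converse reduction. Standard facts about bisimulation, filtration and the logics of the cube are used freely (see \cite{BRV,CZ}).

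Section~\ref{sec:loc} characterizes the premises for which \eqref{eq:red} always holds. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:dec} treats the decidable cases and completes the classification of the cube. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} lists some questions.

\section{Localizable Premises}\label{sec:loc}

We consider single premises, which covers finite sets of premises as well.

\begin{defn}
A formula $\gamma\in\mathcal{L}_{\Box}$ is \emph{localizable over} a class of frames $\sC$ if for all $\sF\subseteq\sC$ and all $\varphi\in\mathcal{L}_{\Box}$,
\[
\gamma\vDash_{\sF}^{g}\varphi\quad\text{iff}\quad\Box^{\omega}\gamma\vDash_{\sF}\varphi.
\]
The set of such formulas is denoted by $\Loc(\sC)$.
\end{defn}

The implication from right to left always holds. Both sides quantify universally over the frames in $\sF$, so it is enough to consider classes $\sF=\{\fF\}$, for which we omit the braces.

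\begin{rem}
Nothing is gained by trying another translation of the premise. Suppose a set $\Delta\subseteq\mathcal{L}_{\Box}$ can replace $\Box^{\omega}\gamma$ for all $\sF$ and $\varphi$. Since \eqref{eq:red} holds for $\sF=\mathsf{K}$, the sets $\Delta$ and $\Box^{\omega}\gamma$ have the same local consequences over $\mathsf{K}$. So they are true at the same points of all models.
\end{rem}

The proof of \cite[Proposition 18]{Wen} rests on the following property.

\begin{defn}
A formula $\gamma$ is \emph{extendable on} $\fF$ if for every point $w$ of $\fF$, every $\gamma$-valuation on $\fF_{w}$ is the restriction of a $\gamma$-valuation on $\fF$.
\end{defn}

\begin{fact}\label{fact:ext}
If $\gamma$ is extendable on every frame in $\sC$, then $\gamma\in\Loc(\sC)$.
\end{fact}

\begin{proof}
Suppose $\fF\in\sC$, $\fF,V,w\Vdash\Box^{\omega}\gamma$ and $\fF,V,w\nVdash\varphi$. The restriction of $V$ to $\fF_{w}$ is a $\gamma$-valuation. Extend it to a $\gamma$-valuation on $\fF$. Then $\varphi$ is still false at $w$, so $\gamma\nvDash_{\fF}^{g}\varphi$.
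\end{proof}

For example, $p\to\Box p$ and $\Box p\to p$ are in $\Loc(\mathsf{K})$: outside $\fF_{w}$, make $p$ false in the first case and true in the second. Localizability looks weaker than extendability, since it preserves only one formula, and allows the point that refutes it to move. Over sufficiently rich classes there is no difference.

\begin{thm}\label{thm:char}
Let $\sC\in\{\mathsf{K},\mathsf{KD},\mathsf{KT}\}$. Then $\gamma\in\Loc(\sC)$ iff $\gamma$ is extendable on every frame in $\sC$.
\end{thm}

\begin{proof}
$\Leftarrow)$ This is Fact~\ref{fact:ext}.

$\Rightarrow)$ Let $\fF\in\sC$, let $V$ be a $\gamma$-valuation on $\fF_{w}$, and let $D$ be the set of points outside $\fF_{w}$. Call a formula \emph{small} if its variables occur in $\gamma$ and its modal depth is at most that of $\gamma$. There are finitely many small formulas up to equivalence. So the small formulas true at a point are determined by a single formula, the \emph{type} of the point. Let $\tau_{1},\ldots,\tau_{n}$ be the types realized in $(\fF_{w},V)$, and choose numbers $k_{i}$ such that $\chi=\bigwedge_{i}\Diamond^{k_{i}}\tau_{i}$ is true at $w$.

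Let $\fU_{0}=\fF_{w}$. To obtain $\fU_{s+1}$, add to $\fU_{s}$ a new copy $D_{\bar{u}}$ of $D$ for each $n$-tuple $\bar{u}$ of points of $\fU_{s}$. Inside $D_{\bar{u}}$ the arrows are those of $D$. In addition, the copy of $x\in D$ sees $u_{i}$ whenever $x$ sees a point of $\fF_{w}$ of type $\tau_{i}$. Let $\fU$ be the union of the $\fU_{s}$. It is serial or reflexive if $\fF$ is, and it has $\fF_{w}$ as a generated subframe. Hence $\Box^{\omega}\gamma\nvDash_{\fU}\neg\chi$.

As $\gamma\in\Loc(\sC)$, some $\gamma$-valuation $V^{*}$ on $\fU$ makes $\chi$ true somewhere. Choose $\bar{u}$ such that $u_{i}$ has type $\tau_{i}$ under $V^{*}$. Extend $V$ to $\fF$ by copying $V^{*}$ from $D_{\bar{u}}$ to $D$. By induction on small formulas, each $x\in D$ satisfies the same small formulas as its copy. In the modal step, successors in $D$ are covered by the induction hypothesis, and a successor in $\fF_{w}$ of type $\tau_{i}$ is matched with $u_{i}$. Hence $\gamma$ is true throughout $D$, as well as throughout $\fF_{w}$.
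\end{proof}

\begin{cor}\label{cor:upper}
Let $\sC\in\{\mathsf{K},\mathsf{KD},\mathsf{KT}\}$. Then $\Loc(\sC)$ many-one reduces to second-order validity. Its restriction to variable-free formulas is decidable.
\end{cor}

\begin{proof}
That $(W,R)$ is in $\sC$, and that $\gamma$ is extendable on it, are expressed by second-order sentences computable from $\gamma$. This gives the first claim. A variable-free $\gamma$ that is valid in all frames of $\sC$, or in none, is extendable on all of them. If it is valid in one and not in another, it is not extendable on their disjoint union. Filtration decides which case obtains.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

The following is our main result. It uses the fixed conclusion
\[
\varphi_{0}:=\neg\bigl(\Diamond\Box_{r}p\land\Diamond(p\land\Box\Box\neg\Box_{r}p)\bigr).
\]

\begin{thm}\label{thm:main}
From a second-order sentence $\sigma$ one can compute a formula $\gamma_{\sigma}\in\mathcal{L}_{\Box}$, whose only variable is $p$, with the following properties.
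\begin{enumerate}
\item If $\fF$ is any frame and $\sigma$ has no model of size at most $|\fF|$, then $\gamma_{\sigma}$ is extendable on $\fF$.
\item If $\sigma$ has a model of size $\kappa$, then there is $\fF\in\mathsf{T}_{2}$ such that $\gamma_{\sigma}\vDash_{\fF}^{g}\varphi_{0}$ and $\Box^{\omega}\gamma_{\sigma}\nvDash_{\fF}\varphi_{0}$. The frame $\fF$ is finite if $\kappa$ is, and has size $2^{\kappa}$ otherwise.
\end{enumerate}
\end{thm}

We first prove a version with \emph{parameters}. These are propositional letters whose interpretation comes with the frame. A frame with such an interpretation is a \emph{labelled frame}. A formula is \emph{valid} on a labelled frame if it is true everywhere under all valuations of the remaining letters, which we continue to call variables. Fix $\sigma$ for the construction.

\subsection{Encoding Second-Order Sentences}

An \emph{$E$-formula} is a Boolean combination of formulas $E\psi$, where $\psi$ does not contain $E$. The next lemma is a variant of Thomason's theorem \cite{Thomason}, and its first step goes back to Hintikka \cite{Hintikka}. We include a proof because we need this particular form, with the bounds on size.

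\begin{lem}\label{lem:delta}
One can compute from $\sigma$ a unimodal $E$-formula $\delta$, with parameters and with variables $q_{1},\ldots,q_{n}$, such that:
\begin{enumerate}
\item if $\delta$ is valid on a labelled frame $\fG$, then $\sigma$ has a model of size at most $|\fG|$;
\item if $\sigma$ has a model of size $\kappa$, then $\delta$ is valid on a reflexive labelled frame, which is finite if $\kappa$ is, and has size $2^{\kappa}$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1.} Without changing the sizes of its models, we may assume that $\sigma$ has no nonlogical symbols and that all its second-order variables are relation variables of one arity $l\geq1$. Let $\theta$ be a first-order sentence, with unary symbols $D,U$ and binary symbols $P_{1},\ldots,P_{l},I,J$, which says the following.
\begin{itemize}
\item $D$ is nonempty, and $P_{1},\ldots,P_{l}$ are the graphs of the components of a bijection $U\to D^{l}$.
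\item For every $y$, the set $I(y)=\{t\mid Iyt\}$ is a subset of $U$, and $J(y)=U\setminus I(y)$.
\item $\sigma$ holds after these changes: its individual quantifiers are restricted to $D$, each relation variable $Y$ becomes a new unrestricted individual variable $y$, and $Yz_{1}\ldots z_{l}$ becomes $\exists t(Iyt\land\bigwedge_{j}P_{j}tz_{j})$.
\end{itemize}
Call a structure $M$ \emph{full} if for every $X\subseteq M$ there is $y\in M$ with $I(y)\subseteq X$ and $J(y)\cap X=\emptyset$. In a full model of $\theta$ every subset of $U$ has the form $I(y)$, so $D$ is a model of $\sigma$. Conversely, a model $D$ of $\sigma$ yields a full model of $\theta$ on the disjoint union of $D$, $U=D^{l}$ and $\wp(U)$. Here $I(y)=y$ for $y\in\wp(U)$, and $I(y)=\emptyset$ otherwise.

\emph{Step 2.} Write $\theta$ with $\neg,\land,\exists$ and variables $x_{1},\ldots,x_{n}$, where $n\geq2$. Treat unary symbols as binary ones with a repeated argument. We use a polymodal language with a diamond $\dia{B}$ for each relation symbol $B$ of $\theta$, and further diamonds $\dia{\succ},\dia{\pi_{1}},\ldots,\dia{\pi_{n}}$. The parameters are $m$ and one letter $a_{\psi}$ for each subformula $\psi$ of $\theta$. Put
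\[
\widehat{\psi}:=E\Bigl(a_{\psi}\land\bigwedge_{i=1}^{n}\dia{\pi_{i}}q_{i}\Bigr),
\]
and define $\psi'$ by
\begin{gather*}
(x_{i}=x_{j})':=E(q_{i}\land q_{j}),\qquad(Bx_{i}x_{j})':=E(q_{i}\land\dia{B}q_{j}),\\
(\neg\chi)':=\neg\widehat{\chi},\qquad(\chi\land\xi)':=\widehat{\chi}\land\widehat{\xi},\qquad(\exists x_{i}\chi)':=\widehat{\chi}\text{ with }q_{i}\text{ replaced by }m.
\end{gather*}
Let $\delta_{0}$ be the conjunction of the following formulas, where $\psi$ ranges over the subformulas of $\theta$.
\begin{align}
&Eq_{1}\to E(q_{1}\land\neg\dia{\succ}q_{1})\tag{A1}\\
&Eq_{1}\land Eq_{2}\to E(q_{1}\land q_{2})\lor E(q_{1}\land\dia{\succ}q_{2})\lor E(q_{2}\land\dia{\succ}q_{1})\tag{A2}\\
&E(m\land[I]q_{1}\land[J]\neg q_{1})\tag{A3}\\
&\bigwedge_{i=1}^{n}\bigl(E(q_{i}\land m)\land\neg E(q_{i}\land\dia{\succ}q_{i})\bigr)\to\widehat{\theta}\land\bigwedge_{\psi}(\widehat{\psi}\leftrightarrow\psi')\tag{A4}
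\end{align}

Suppose $\delta_{0}$ is valid on a labelled polymodal frame, and let $M$ be the structure induced on the points labelled $m$. By (A3), $M$ is nonempty and full. By (A1) and (A2) applied to singletons, $\succ$ is irreflexive and any two distinct points are related by it in some direction. So the antecedent of (A4) holds iff each $q_{i}$ denotes a singleton $\{u_{i}\}\subseteq M$. For all such valuations, induction on $\psi$ using (A4) shows that $\widehat{\psi}$ is true iff $M\vDash\psi[u_{1},\ldots,u_{n}]$. For the quantifier step, note that $\widehat{\chi}$ is true with $q_{i}$ denoting $M$ iff it is true with $q_{i}$ denoting $\{u\}$ for some $u\in M$. Thus $M$ is a full model of $\theta$.

Conversely, let $M$ be a full model of $\theta$. Take the disjoint union of $M$ and $M^{n}$. Keep the relations of $M$, let $\pi_{i}$ relate each tuple to its $i$th entry, and let $\succ$ be the converse of a strict well-order of all points. Interpret $m$ as $M$ and $a_{\psi}$ as the set of tuples satisfying $\psi$. Then (A1) and (A2) are valid by the choice of $\succ$, (A3) by fullness, and (A4) by the truth definition for $M$.

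\emph{Step 3.} Take a new parameter $v$, and a new parameter $d_{B}$ for each diamond $\dia{B}$ of the polymodal language. Obtain $\delta$ from $\delta_{0}$ by recursively replacing $E\psi$ with $E(v\land\psi)$, and $\dia{B}\psi$ with $\Diamond(d_{B}\land\Diamond(v\land\psi))$. A labelled frame $\fG$ induces a labelled polymodal frame on its $v$-points, in which $Bxy$ holds iff $x$ sees a $d_{B}$-point that sees $y$. The formula $\delta$ is valid on $\fG$ iff there are $v$-points and $\delta_{0}$ is valid on the induced frame. This gives (1). Every labelled polymodal frame is induced by a reflexive $\fG$: label the given points $v$, put a new point labelled only $d_{B}$ in the middle of each $B$-arrow, and add all loops. This gives (2).
\end{proof}

\subsection{Choosing Many Valuations at Once}\label{sec:spies}

To eliminate $E$, we evaluate $\delta$ from a point that sees, and is seen by, all points of interest. This is the spy point technique of Blackburn and Seligman \cite{BS}. If $\sigma$ has no model, each spy can refute $\delta$ by some valuation. But an arbitrary frame may have many spies whose choices conflict, and we need a single valuation. We therefore excuse a spy whenever the valuation gives evidence of a possible conflict. The evidence is a change in the value of $p$ along a path that would otherwise have to return to its starting point.

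The same kind of two-step test occurs in \cite{Pawlowski}. There a quasi-kernel separates finitely many classes of spies defined by variable-free formulas. Here we must separate individual points, and respect a colouring already given on part of the frame. The next lemma does this. It is a relative of the three-colouring theorem for maps without fixed points \cite{Katetov}. Given a relation $S$, call $x$ \emph{crowded} if $Sxy$ for some $y\neq x$.

\begin{lem}\label{lem:colour}
Let $S$ be a binary relation on a set $Y$, and let $Y_{0}\subseteq Y$. Every map $Y_{0}\to\{0,1\}$ extends to a map $c:Y\to\{0,1\}$ such that for each crowded $x\notin Y_{0}$ there is $y\in S(x)\cup S^{2}(x)$ with $c(y)\neq c(x)$.
\end{lem}

\begin{proof}
For each crowded $x\notin Y_{0}$ choose $f(x)\in S(x)\setminus\{x\}$. Obtain $g$ from the partial function $f$ by removing one point of each cycle from the domain. Consider the undirected graph on $Y$ with edges $\{x,g(x)\}$. Each point contributes at most one edge. Hence a cycle of this graph would be a cycle of $g$, and a simple path contains at most one point outside the domain of $g$. So the graph is a forest, and each component contains at most one point of $Y_{0}$. Let $c$ be a proper two-colouring of the forest that extends the given map.

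If $x$ is in the domain of $g$, take $y=f(x)$. If $x$ was removed, then $f(x)$ is another point of the same cycle and is in the domain of $g$. So $f(x)$ and $f(f(x))$ have different colours, and one of them serves as $y$.
\end{proof}

We use this lemma both to separate the spies and to store $q_{1},\ldots,q_{n}$ in the single variable $p$. Take $n+2$ new parameters, and let $\spy,\cell,\reg_{1},\ldots,\reg_{n}$ be the $n+2$ conjunctions that assert one of them and deny the others. Points satisfying these formulas are called \emph{spies}, \emph{cells} and \emph{$j$-registers}. Put $\reg:=\bigvee_{j}\reg_{j}$ and
\begin{align*}
\live & :=\cell\land\Diamond\spy\land\bigwedge_{j=1}^{n}\Diamond(\reg_{j}\land\Diamond\cell),\\
\bd\psi & :=\Diamond(\live\land\psi),\\
\dia{S}\psi & :=\bigl(\spy\land(\bd\Diamond(\spy\land\psi)\lor\bd\bd\Diamond(\spy\land\psi))\bigr)\lor\bigl(\cell\land\Diamond(\reg\land\Diamond(\cell\land\psi))\bigr),\\
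\alarm & :=\bigl(p\land(\dia{S}\neg p\lor\dia{S}\dia{S}\neg p)\bigr)\lor\bigl(\neg p\land(\dia{S}p\lor\dia{S}\dia{S}p)\bigr),\\
q_{j}^{\dagger} & :=\Diamond(\reg_{j}\land\Diamond\cell\land p).
\end{align*}
Write $\delta$ without boxes, and obtain $\delta^{\dagger}$ by replacing both $E$ and $\Diamond$ with $\bd$, and then each $q_{j}$ with $q_{j}^{\dagger}$. Finally, let
\[
\beta:=(\spy\land\bd\top)\to\bigl(\alarm\lor\bd\alarm\lor\bd\bd\alarm\lor(\bd\bd q_{1}^{\dagger}\land\neg\bd q_{1}^{\dagger})\lor\neg\delta^{\dagger}\bigr).
\]
Its only variable is $p$.

For a spy $x$ in a labelled frame, let $T(x)$ be the set of live successors of $x$. Let $T^{+}(x)$ consist of the members of $T(x)$ and their live successors. Then $\dia{S}$ is the diamond of the following relation $S$, which depends only on the labelled frame:
\begin{itemize}
\item a spy $x$ is related to the spies seen by members of $T^{+}(x)$;
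\item a cell $y$ is related to the cells seen by registers that $y$ sees.
\end{itemize}
Induction on the subformulas of $\delta$ gives the following observation.
\begin{itemize}
\item[$(\dagger)$] Suppose $T^{+}(x)=T(x)\neq\emptyset$. Then $\delta^{\dagger}$ is true at $x$ iff $\delta$ is true in the labelled frame induced on $T(x)$, where $q_{j}$ denotes the set of members of $T(x)$ that satisfy $q_{j}^{\dagger}$ in the original model.
\end{itemize}

\begin{lem}\label{lem:yes}
Let $\fF=(W,R)$ be a labelled frame such that $\sigma$ has no model of size at most $|W|$. Let $W_{0}\subseteq W$ be closed under $R$ and possibly empty. Suppose $\beta$ is true throughout $W_{0}$ when $p$ denotes $P_{0}\subseteq W_{0}$. Then there is $P\subseteq W$ with $P\cap W_{0}=P_{0}$ such that $\beta$ is true throughout $W$ when $p$ denotes $P$. Moreover, every point of $P\setminus W_{0}$ is a spy, a cell or a register.
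\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:colour} to the set $Y$ of spies and cells, with $Y_{0}=Y\cap W_{0}$ coloured according to $P_{0}$. This defines $p$ on all spies and cells. However $p$ is defined elsewhere, $\alarm$ is now true at every crowded point outside $W_{0}$.

Let $x\notin W_{0}$ be a spy that is not crowded. Every $y\in T^{+}(x)$ is live and so sees a spy, and the only spy it can see is $x$. It follows that $T^{+}(x)$ is disjoint from $W_{0}$, and that these sets are disjoint for different such $x$. Call $x$ \emph{quiet} if, in addition, $T(x)\neq\emptyset$ and no member of $T^{+}(x)$ is crowded.

For quiet $x$ and $y\in T^{+}(x)$, let $N_{j}(y)$ be the set of $j$-registers that are seen by $y$ and see some cell. This set is nonempty because $y$ is live. The only cell its members see is $y$, because $y$ is not crowded. Hence, as $x$, $y$ and $j$ vary, the sets $N_{j}(y)$ are pairwise disjoint. They are also disjoint from $W_{0}$ and from $Y$.

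For each quiet $x$ choose $Q_{1}^{x},\ldots,Q_{n}^{x}\subseteq T^{+}(x)$ as follows. If $T^{+}(x)\neq T(x)$, let them all be $T^{+}(x)\setminus T(x)$. Otherwise let them be values of $q_{1},\ldots,q_{n}$ that refute $\delta$ on the labelled frame induced on $T(x)$. Such values exist by Lemma~\ref{lem:delta}(1). For $y\in T^{+}(x)$, make $p$ true throughout $N_{j}(y)$ if $y\in Q_{j}^{x}$, and false throughout $N_{j}(y)$ if not. Keep $P_{0}$ on $W_{0}$, and make $p$ false at all remaining points. This defines $P$. A point $y\in T^{+}(x)$ now satisfies $q_{j}^{\dagger}$ iff $y\in Q_{j}^{x}$.

The formula $\beta$ remains true on $W_{0}$, which is closed under $R$. Let $x\notin W_{0}$ satisfy $\spy\land\bd\top$. If $x$ is crowded, it satisfies $\alarm$. If $x$ is neither crowded nor quiet, then $T^{+}(x)$ has a crowded member, which lies outside $W_{0}$. So $x$ satisfies $\bd\alarm\lor\bd\bd\alarm$. If $x$ is quiet and $T^{+}(x)\neq T(x)$, it satisfies $\bd\bd q_{1}^{\dagger}\land\neg\bd q_{1}^{\dagger}$. In the remaining case it satisfies $\neg\delta^{\dagger}$ by $(\dagger)$.
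\end{proof}

\begin{lem}\label{lem:no}
Suppose $\sigma$ has a model of size $\kappa$. Then there is a reflexive labelled frame $\fH$, finite if $\kappa$ is and of size $2^{\kappa}$ otherwise, with a point $x$ such that the following holds. If a labelled frame contains $\fH$ as an induced labelled subframe, and all parameters are false outside $\fH$, then $\beta$ is false at $x$ under every valuation on that frame.
\end{lem}

\begin{proof}
Take $\fG$ from Lemma~\ref{lem:delta}(2) and label all its points as cells, keeping their other labels. Add a spy $x$ with arrows to and from every cell. For each cell $y$ and each $j$, add a $j$-register with arrows to and from $y$. Add loops at the new points. This is $\fH$.

In any frame as in the statement, all cells are live, and $T(x)=T^{+}(x)$ is the domain of $\fG$. So $\bd\bd q_{1}^{\dagger}\land\neg\bd q_{1}^{\dagger}$ is false at $x$. No point is crowded, so $\alarm$ is false everywhere. By $(\dagger)$ and the validity of $\delta$ on $\fG$, the formula $\delta^{\dagger}$ is true at $x$.
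\end{proof}

\subsection{Removing the Parameters}

Let $a_{1},\ldots,a_{k}$ list all the parameters introduced above. It is usual to replace parameters by variable-free formulas, but on reflexive frames these are all equivalent to $\top$ or $\bot$. So $p$ has to encode the parameters too. We first reduce them to two formulas $b$ and $e$, to be chosen later. Put
\[
\lambda_{0}:=b,\qquad\lambda_{i+1}:=\neg\Diamond e\land\Diamond\lambda_{i}\land\neg\lambda_{i},\qquad\alpha_{i}:=\Diamond e\land\neg\Diamond b\land\Diamond\Diamond b\land\Diamond\lambda_{i}.
\]
Let $\beta[b,e]$ be the result of substituting $\alpha_{i}$ for $a_{i}$ in $\beta$, for $1\leq i\leq k$.

Given $\fH$ as in Lemma~\ref{lem:no}, form an unlabelled frame $\fH^{+}$ by adding points $h,u,o,o',g_{0},\ldots,g_{k}$ and the following arrows.
\begin{itemize}
\item Each point of $\fH$ sees $h$, $o$, $o'$, and those $g_{i}$ with $i\geq1$ for which it is labelled $a_{i}$.
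\item $h$ sees all points, and $u$ sees $u,o,o',g_{0},\ldots,g_{k}$.
\item For $i\geq1$, $g_{i}$ sees $g_{i}$, $g_{i-1}$ and $u$.
\item $g_{0}$ sees itself, and each of $o,o'$ sees both $o$ and $o'$.
\end{itemize}
For every $y$, the set $R^{2}(y)$ is the whole frame, or $R(u)$, or $\{g_{0}\}$, or $\{o,o'\}$. These sets are closed under $R$, so $\fH^{+}\in\mathsf{T}_{2}$. Let $\fH^{-}$ be $\fH^{+}$ without the loop at $g_{0}$. In both frames,
\begin{equation}\label{eq:reach}
\{g_{0},o,o'\}\subseteq R^{2}(y)\quad\text{for all }y\notin\{g_{0},o,o'\}.
\end{equation}

\begin{lem}\label{lem:marks}
Suppose that in a model on $\fH^{+}$ or $\fH^{-}$, the truth set of $b$ is $\{g_{0}\}$ and that of $e$ is a nonempty subset of $\{o,o'\}$. Then $\beta[b,e]$ is false at some point of $\fH$ and true at all points outside $\fH$.
\end{lem}

\begin{proof}
The formula $\neg\Diamond e$ is true exactly at $g_{0},\ldots,g_{k}$. By induction, $\lambda_{i}$ is true exactly at $g_{i}$ for $i\leq k$. The formula $\Diamond e\land\neg\Diamond b\land\Diamond\Diamond b$ is true exactly on $\fH$, since its second conjunct excludes $h,u$ and its third excludes $o,o'$. So $\alpha_{i}$ is true exactly at the points of $\fH$ labelled $a_{i}$. Lemma~\ref{lem:no} gives the first claim. The second holds because there is no spy outside $\fH$.
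\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
b:=\Box_{r}p,\qquad e:=\neg p\land\Box\Box\neg b,\qquad\gamma_{\sigma}:=(b\to\Box b)\land\beta[b,e].
\]

(1) Let $W_{0}$ be the domain of $\fF_{w}$, and let $P_{0}$ be the value of $p$ under a $\gamma_{\sigma}$-valuation on $\fF_{w}$. Let $V_{0}$ be a valuation on $\fF$ with $V_{0}(p)=P_{0}$. Label $\fF$ by interpreting $a_{i}$ as the truth set of $\alpha_{i}$ under $V_{0}$. Then $\beta$ is true throughout $W_{0}$. Take $P$ from Lemma~\ref{lem:yes}, and let $V_{1}$ extend the given valuation with $V_{1}(p)=P$. We claim that $b$ and $e$ have the same truth sets under $V_{1}$ as under $V_{0}$.

Every point of $P\setminus W_{0}$ carries some label, so it satisfies $\Diamond e\land\Diamond\Diamond b$ under $V_{0}$. Let $Z$ be the truth set of $\Box\Box\neg b$ under $V_{0}$. Then $Z$ is disjoint from $P\setminus W_{0}$, so $V_{0}$ and $V_{1}$ agree about $p$ on $Z$. In particular, the points satisfying $e$ under $V_{0}$ are outside $P$. Hence every point of $P\setminus W_{0}$ sees a point outside $P$. It follows that $b$ is false outside $W_{0}$ under $V_{1}$, as it is under $V_{0}$. On the closed set $W_{0}$ the two valuations agree about $p$, so $b$ has the same truth set under both. Therefore $Z$ is also the truth set of $\Box\Box\neg b$ under $V_{1}$, and the claim for $e$ follows.

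By the claim, each $\alpha_{i}$ still defines the label $a_{i}$ under $V_{1}$. So $\beta[b,e]$ is true everywhere under $V_{1}$. The formula $b\to\Box b$ is true on $W_{0}$ by assumption, and elsewhere because $b$ is false there. Thus $V_{1}$ is a $\gamma_{\sigma}$-valuation.

(2) Let $\fF=\fH^{+}$. If $p$ denotes $\{g_{0},o\}$, then $b$ is true exactly at $g_{0}$, and $e$ exactly at $o'$. No point of $\fH$ is reachable from $u$, so $u$ satisfies $\Box^{\omega}\gamma_{\sigma}$ by Lemma~\ref{lem:marks}. The successors $g_{0}$ and $o$ show that $\varphi_{0}$ is false at $u$. Hence $\Box^{\omega}\gamma_{\sigma}\nvDash_{\fF}\varphi_{0}$.

Now suppose, for a contradiction, that some $\gamma_{\sigma}$-valuation on $\fF$ makes $\varphi_{0}$ false somewhere. Then the truth set $B$ of $b$ is nonempty and closed under $R$, and some point $y$ satisfies $p\land\Box\Box\neg b$. By \eqref{eq:reach}, $B$ meets $\{g_{0},o,o'\}$, and so by \eqref{eq:reach} again $y\in\{g_{0},o,o'\}$. We have $y\neq g_{0}$, since $p$ at $g_{0}$ gives $b$ at $g_{0}$. By symmetry assume $y=o$. Then $o,o'\notin B$, and so $p$ is false at $o'$. Every point other than $g_{0}$ reaches $o$, hence $B=\{g_{0}\}$. Consequently $e$ is true exactly at $o'$. By Lemma~\ref{lem:marks}, $\gamma_{\sigma}$ is false somewhere, a contradiction. Hence $\gamma_{\sigma}\vDash_{\fF}^{g}\varphi_{0}$.
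\end{proof}

We can trade the bound on variables for a bound on modal depth.

\begin{cor}\label{cor:depth}
Theorem~\ref{thm:main} also holds with a premise of modal depth one, in several variables, in place of $\gamma_{\sigma}$.
\end{cor}

\begin{proof}
Write $\gamma_{\sigma}$ without diamonds, and take a new variable $t_{\psi}$ for each subformula $\Box\psi$. Let $\chi^{*}$ result from $\chi$ by replacing its outermost boxed subformulas with the corresponding variables. Put $\gamma'=\gamma_{\sigma}^{*}\land\bigwedge_{\psi}(t_{\psi}\leftrightarrow\Box\psi^{*})$. On any frame, the $\gamma'$-valuations are exactly the $\gamma_{\sigma}$-valuations under which each $t_{\psi}$ denotes the truth set of $\Box\psi$. These truth sets are compatible with restriction to generated subframes, and no $t_{\psi}$ occurs in $\varphi_{0}$. So both parts of the theorem carry over.
\end{proof}

\begin{cor}\label{cor:hard}
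For every class $\sC\supseteq\mathsf{T}_{2}$, the set $\Loc(\sC)$ is SO-hard. So are its restriction to formulas in one variable and its restriction to formulas of modal depth one. For $\sC\in\{\mathsf{K},\mathsf{KD},\mathsf{KT}\}$, all three sets are SO-complete.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} and Fact~\ref{fact:ext}, $\sigma$ is valid iff $\gamma_{\neg\sigma}\in\Loc(\sC)$. Now use Corollaries~\ref{cor:depth} and \ref{cor:upper}.
\end{proof}

\begin{rem}
Neither syntactic bound can be lowered. All premises of depth zero are localizable \cite[Proposition 18]{Wen}, and the variable-free case is decidable for the three classes by Corollary~\ref{cor:upper}. Nor can the bounds be combined: with both the variables and the depth fixed, there are only finitely many premises up to equivalence in $\mathbf{K}$.
\end{rem}

\section{Decidable Cases}\label{sec:dec}

We now show that $\mathsf{T}_{2}$ cannot be replaced by $\mathsf{S4}$ in Corollary~\ref{cor:hard}. Over transitive frames, localizability turns out to be a statement about admissible rules.

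Let $\sC\in\{\mathsf{K4},\mathsf{KD4},\mathsf{S4}\}$ and let $\bL$ be its logic. Global derivability $\gamma\vdash_{\bL}^{g}\varphi$ amounts to $\vdash_{\bL}\Box_{r}\gamma\to\varphi$. A substitution $s$ \emph{unifies} $\gamma$ if $\vdash_{\bL}s(\gamma)$. The rule $\gamma/\varphi$ is \emph{admissible} if every unifier of $\gamma$ unifies $\varphi$. A formula $\pi$ is \emph{projective} if it has a \emph{projective unifier}, that is, a unifier $s$ with $\pi\vdash_{\bL}^{g}s(q)\leftrightarrow q$ for every variable $q$. We use the following known result.

\begin{thm}[{\cite{Ghilardi}; see \cite[Theorem 3.2]{Jerabek}}]\label{thm:ghilardi}
A formula $\pi$ is projective iff in every finite rooted $\bL$-model in which $\pi$ is true outside the root cluster, $\pi$ can be made true everywhere by changing the valuation on the root cluster only. Moreover, one can compute from $\pi$ a substitution that unifies $\pi$ iff $\pi$ is projective.
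\end{thm}

Let $\Sigma$ be the set of subformulas of $\gamma$. For $t\subseteq\Sigma$, let $\chi_{t}$ be the conjunction of the members of $t$ and the negations of the other members of $\Sigma$. Let $\Pi$ be the set of projective formulas of the form $\bigvee_{t\in X}\chi_{t}$, where $X\subseteq\wp(\Sigma)$ and each $t\in X$ contains $\gamma$. This finite set is computable from $\gamma$ by Theorem~\ref{thm:ghilardi}, and each of its members implies $\gamma$. Put $\rho:=\bigvee_{\pi\in\Pi}\Box_{r}\pi$. The set $\Pi$ is a form of Ghilardi's projective approximation, and the next proof uses the tight predecessors familiar from the theory of admissibility \cite{Rybakov,Jerabek}.

\begin{thm}\label{thm:trans}
For $\sC\in\{\mathsf{K4},\mathsf{KD4},\mathsf{S4}\}$ with logic $\bL$, the following are equivalent.
\begin{enumerate}
\item $\gamma\in\Loc(\sC)$.
\item For every $\varphi$, if $\gamma/\varphi$ is admissible in $\bL$, then $\gamma\vdash_{\bL}^{g}\varphi$.
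\item $\gamma\vdash_{\bL}^{g}\rho$.
\end{enumerate}
In particular, $\Loc(\sC)$ is decidable.
\end{thm}

\begin{proof}
Let $\fU_{0}$ be the disjoint union of countably infinitely many copies of each finite frame in $\sC$, up to isomorphism. To obtain $\fU_{i+1}$, add for each finite set $A$ of points of $\fU_{i}$ a reflexive point whose other successors form the set $A\cup R(A)$. Add also an irreflexive point with successor set $A\cup R(A)$, provided that $\sC=\mathsf{K4}$, or that $\sC=\mathsf{KD4}$ and $A\neq\emptyset$. The union $\fU$ of these frames is in $\sC$.

\emph{Claim.} Every $\gamma$-valuation on $\fU$ is a $\pi$-valuation for some $\pi\in\Pi$.

Let $\pi$ be the disjunction of those $\chi_{t}$ that are true somewhere in $\fU$. We show that $\pi$ is projective. Take a finite rooted $\bL$-model in which $\pi$ is true on the set $B$ of points outside the root cluster. For each point of $B$ choose a point of $\fU$ that agrees with it on $\Sigma$. Let $A$ be the set of chosen points, and let $u$ be a point added for $A$ that is reflexive iff the root is. Give every point of the root cluster the assignment of $u$.

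By induction, these points agree with $u$ on $\Sigma$. Indeed, let $\Box\psi\in\Sigma$. It holds in the root cluster iff $\psi\land\Box\psi$ holds on $B$ and, in the reflexive case, $\psi$ holds on the root cluster. It holds at $u$ iff $\psi\land\Box\psi$ holds on $A$ and, in the reflexive case, $\psi$ holds at $u$. Thus $\pi$ becomes true everywhere, and the claim follows from Theorem~\ref{thm:ghilardi}.

$(1)\Rightarrow(3)$ By the claim, $\gamma\vDash_{\fU}^{g}\rho$. Hence $\Box^{\omega}\gamma\vDash_{\fU}\rho$. Every finite frame in $\sC$ is isomorphic to a generated subframe of $\fU$, and so validates $\Box_{r}\gamma\to\rho$. Now apply the finite model property.

$(3)\Rightarrow(1)$ Let $\fF\in\sC$ and let $V$ be a $\gamma$-valuation on $\fF_{w}$. Since $\rho$ is true at $w$, some $\pi\in\Pi$ is true throughout $\fF_{w}$. Let $s$ be a projective unifier of $\pi$. Extend $V$ arbitrarily to $\fF$, and let $V'(q)$ be the truth set of $s(q)$. Then $V'$ agrees with $V$ on $\fF_{w}$, and it makes $\pi$, hence $\gamma$, true everywhere. Apply Fact~\ref{fact:ext}.

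$(2)\Rightarrow(3)$ It suffices to show that $\gamma/\rho$ is admissible. Let $s$ unify $\gamma$. Choose a valuation on $\fU$ under which every finite $\bL$-model for the variables of $s(\gamma)$ occurs as a summand of $\fU_{0}$. The truth sets of the formulas $s(q)$ form a $\gamma$-valuation. By the claim, $s(\pi)$ is true throughout $\fU$ for some $\pi\in\Pi$. So $s(\pi)$ is true in all finite $\bL$-models, and $s$ unifies $\pi$ and $\rho$.

$(3)\Rightarrow(2)$ Let $\gamma/\varphi$ be admissible and $\pi\in\Pi$. A projective unifier $s$ of $\pi$ unifies $\gamma$, and hence $\varphi$. Since $\pi\vdash_{\bL}^{g}s(\varphi)\leftrightarrow\varphi$, we get $\vdash_{\bL}\Box_{r}\pi\to\varphi$. Therefore $\vdash_{\bL}\rho\to\varphi$, and (3) gives $\gamma\vdash_{\bL}^{g}\varphi$.
\end{proof}

The other nine classes of the cube consist of symmetric or of Euclidean frames. Below, a set $Z$ of truth assignments to the variables of $\gamma$ is also regarded as a model, with the universal relation.

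\begin{prop}\label{prop:rest}
Let $\sC$ be one of $\mathsf{KB}$, $\mathsf{KDB}$, $\mathsf{KTB}$, $\mathsf{KB5}$, $\mathsf{S5}$, $\mathsf{K45}$, $\mathsf{KD45}$, $\mathsf{K5}$, $\mathsf{KD5}$. Then $\gamma\in\Loc(\sC)$ iff either no frame in $\sC$ has a $\gamma$-valuation, or both of the following hold.
\begin{enumerate}
\item[(a)] Each one-point frame in $\sC$ has a $\gamma$-valuation.
\item[(b)] If $\sC$ is $\mathsf{K5}$ or $\mathsf{KD5}$, then whenever $\gamma$ is true throughout a set of assignments $Z$ and $\emptyset\neq Y\subseteq Z$, some assignment makes $\gamma$ true at a new point that sees exactly $Y$.
\end{enumerate}
In particular, $\Loc(\sC)$ is decidable.
\end{prop}

\begin{proof}
$\Rightarrow)$ Suppose some frame in $\sC$ has a $\gamma$-valuation. If another frame in $\sC$ had none, then $\bot$ would follow globally from $\gamma$ on their disjoint union, but not locally from $\Box^{\omega}\gamma$. This gives (a).

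For (b), form $\fF\in\mathsf{KD5}$ from the cluster $Z$ by adding, for each nonempty subset, a point that sees exactly that subset. Let $\chi=\bigwedge_{z\in Z}\Diamond\Diamond z$, where $z$ is read as a conjunction of literals. Then $\Box^{\omega}\gamma\nvDash_{\fF}\neg\chi$, so some $\gamma$-valuation on $\fF$ makes $\chi$ true somewhere. Under it every assignment in $Z$ occurs in the cluster, and by counting it occurs exactly once. The added point that sees exactly the occurrences of the members of $Y$ supplies the required assignment.

$\Leftarrow)$ We show that $\gamma$ is extendable on every $\fF\in\sC$. This is vacuous if no frame in $\sC$ has a $\gamma$-valuation, so assume (a) and (b). Each connected component of $\fF$ is a single irreflexive point or is serial. A serial component maps onto the reflexive point by a bounded morphism. So by (a) every component has a $\gamma$-valuation, and it suffices to extend a $\gamma$-valuation from $\fF_{w}$ to the component of $w$.

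If $\fF$ is symmetric or $w$ is isolated, this component is $\fF_{w}$. Otherwise $\fF$ is Euclidean, and the component consists of a final cluster contained in $\fF_{w}$, together with points that have no predecessors and see a nonempty part of the cluster. If $\fF$ is transitive, such a point sees the whole cluster and can copy the assignment of any of its members. If not, use (b), with $Z$ the set of assignments in the cluster and $Y$ the set of those that the point sees. In both cases $\gamma$ is true at the point by bisimulation invariance.

Conditions (a) and (b) are finite checks, and global satisfiability over $\sC$ is decidable by filtration.
\end{proof}

Together with Corollary~\ref{cor:hard}, this settles the whole cube. The table collects the results.

\begin{center}
\begin{tabular}{l|l|l}
$\sC$ & $\Loc(\sC)$ & Reference\\
\hline
$\mathsf{K}$, $\mathsf{KD}$, $\mathsf{KT}$ & SO-complete & Thm.~\ref{thm:char}, Cor.~\ref{cor:hard}\\
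any class containing $\mathsf{T}_{2}$ & SO-hard & Cor.~\ref{cor:hard}\\
$\mathsf{K4}$, $\mathsf{KD4}$, $\mathsf{S4}$ & decidable & Thm.~\ref{thm:trans}\\
the other nine classes of the cube & decidable & Prop.~\ref{prop:rest}
\end{tabular}
\end{center}

\section{Applications}\label{sec:app}

\subsection{Limits on Criteria for Localizability}

One might hope for a syntactic fragment that captures the localizable premises up to equivalence, in the manner of a preservation theorem. Call two formulas \emph{globally equivalent} if they are globally true in the same models.

\begin{cor}
Suppose the members of $\Loc(\mathsf{K})$ are exactly the formulas globally equivalent to members of a set $X$. Then $X$ is not definable in second-order arithmetic. In particular, it is not recursively enumerable.
\end{cor}

\begin{proof}
Global equivalence is decidable. So if $X$ were definable, then $\Loc(\mathsf{K})$ would be, and by Corollary~\ref{cor:hard} second-order validity would be too. Truth in second-order arithmetic reduces to second-order validity, by the categoricity of the Peano axioms. This contradicts Tarski's theorem on the undefinability of truth.
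\end{proof}

Restricting attention to finite frames lowers the complexity, but does not give decidability.

\begin{cor}
Localizability over the class of finite frames is $\Pi_{1}^{0}$-complete, both for premises in one variable and for premises of modal depth one.
\end{cor}

\begin{proof}
Both sides of \eqref{eq:red} are decidable for a given finite frame, premise and conclusion, which gives the upper bound. By Theorem~\ref{thm:main}, $\gamma_{\sigma}$ is localizable over the finite frames iff $\sigma$ has no finite model. Apply Trakhtenbrot's theorem and Corollary~\ref{cor:depth}.
\end{proof}

Nor can localizability over all frames be tested on small frames. If the smallest model of $\sigma$ has infinite size $\kappa$, then by Theorem~\ref{thm:main} the smallest frame on which \eqref{eq:red} fails for $\gamma_{\sigma}$ has size between $\kappa$ and $2^{\kappa}$. Set theory thus enters already for single premises.

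\begin{cor}
There are formulas $\gamma_{1},\gamma_{2}\in\mathcal{L}_{\Box}$ in one variable for which ZFC proves the following.
\begin{enumerate}
\item $\gamma_{1}\in\Loc(\mathsf{K})$ iff the continuum hypothesis holds.
\item $\gamma_{2}$ is localizable over the frames that are smaller than every inaccessible cardinal, and $\gamma_{2}\in\Loc(\mathsf{K})$ iff there is no inaccessible cardinal.
\end{enumerate}
\end{cor}

\begin{proof}
There is a second-order sentence that has a model iff the continuum hypothesis fails, and one whose models are exactly the sets of inaccessible size \cite[Chapter 5]{Shapiro}. Apply Theorem~\ref{thm:main} to these sentences.
\end{proof}

\subsection{Global Consistency on Every Frame}

The construction also separates the two consequence relations when the conclusion is $\bot$. We have $\gamma\nvDash_{\fF}\bot$ for every frame $\fF$ iff $\gamma$ is satisfiable on both one-point frames. This is Makinson's argument \cite{Makinson}: every frame either has a point without successors or maps onto the reflexive point. So the local question is decidable. The global question asks whether the equation $\gamma=1$ has a solution in the algebra of all subsets of every frame.

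\begin{thm}\label{thm:solvable}
The set of $\gamma\in\mathcal{L}_{\Box}$ such that $\gamma\nvDash_{\fF}^{g}\bot$ for every frame $\fF$ is SO-complete. So are its restriction to one variable and its restriction to modal depth one.
\end{thm}

\begin{proof}
That a frame has a $\gamma$-valuation is a second-order statement, which gives the upper bound. For the lower bound, given $\sigma$, let
\[
b:=\Box\bot,\qquad e:=\Diamond\top\land\Box\Box\Diamond\top,\qquad\gamma:=\beta[b,e].
\]
The formulas $\alpha_{i}$ are now variable-free, so they turn every frame into a labelled frame. If $\sigma$ has no model, Lemma~\ref{lem:yes} with $W_{0}=\emptyset$ gives a $\gamma$-valuation on every frame. If $\sigma$ has a model, consider $\fH^{-}$. There $b$ is true exactly at $g_{0}$, and by \eqref{eq:reach} $e$ is true exactly at $o$ and $o'$. By Lemma~\ref{lem:marks}, $\fH^{-}$ has no $\gamma$-valuation. For modal depth one, introduce new variables as in Corollary~\ref{cor:depth}.
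\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The reduction of global to local consequence for modal-free premises extends, over all frames, to exactly those single premises that have the extension property. This description cannot be replaced by an effective one, even at modal depth one. Over $\mathsf{K4}$, $\mathsf{KD4}$ and $\mathsf{S4}$ it can, and there a premise is localizable just when its admissible consequences are derivable.

Several questions remain. What is the exact complexity of localizability in the decidable cases? Our counterexample frames rely on cycles, so is localizability decidable over acyclic frames? Finally, is there a characterization like Theorem~\ref{thm:char} for infinite sets of premises?

\end{document}
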